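# Optimal Delegation with Correlated Gaussian States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Organizations often leave several related decisions to an informed but biased agent and control that agent only by limiting the available choices. For quadratic losses and a constant bias, Frankel showed that a half-space is the optimal limit when the states are i.i.d. normal. We solve this problem for every normal prior, in every dimension and for every bias. The optimal mechanism among all stochastic mechanisms is unique and deterministic: the agent chooses freely from a convex set, which we characterize by a curvature equation. The set is a half-space exactly when the bias is an eigenvector of the covariance matrix. In all other cases no finite list of budgets is optimal, and increasing the bias can unlock actions that were previously forbidden. The proof uses a decomposition that resembles the one into conflict and agreement components that Aryal, Termehchy, Vakilian and Winslett use for factorized priors, but is curved and needs no factorization.

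## 1 Introduction

The party that controls a decision is often not the party that knows what should be done. A firm relies on a manager to fund projects, a regulator lets a monopolist set prices, and an ML service fits a model to data supplied by a user. When payments are unavailable, the controlling party (the principal) can still commit to a set of permitted actions and let the informed party (the agent) choose. This is the delegation problem of Holmström [11]. With one decision, a constant bias and a regular prior, the answer is a cap [5, 15].

Much less is known about several decisions. Frankel [10] proved that a cap on a weighted sum of the actions is optimal for i.i.d. normal states. Kleiner [13] gave conditions that test whether a proposed mechanism is optimal. He also showed that the optimal set can be nonconvex even for two independent uniform states. To our knowledge, the optimal mechanism for normal states with general variances and correlations has remained unknown, including whether it is deterministic and whether it has holes.

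In this paper, we settle this problem. Our approach has a parallel in the work of Aryal et al. [6] on strategic dataset reporting without commitment. They split the state into a *conflict* coordinate along the bias and an orthogonal *agreement* component. When the two are independent, they reveal the agreement component exactly, solve a one-dimensional problem on each line parallel to the bias, and lift the solution. A general normal prior does not factorize in this way. We work instead with the normal rays of an unknown convex set. The agent reveals which ray contains the state, and the principal imposes a one-dimensional cap on each ray.

The difficulty is that moving the caps also moves the rays. We prove that there is a convex set on which the caps of almost all rays are correctly placed at once, and that delegating to it is uniquely optimal. We then determine the directions in which the agent is unconstrained, and when a budget suffices.

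## 2 Related Work

The closest line of work is *Bayesian multidimensional delegation*. Koessler and Martimort [14] treat two decisions that depend on one scalar state. Frankel [10] solves the i.i.d. normal case and shows that half-spaces are asymptotically optimal for many independent decisions. Kleiner [13], building on Rochet and Choné [18], characterizes optimality on compact type spaces by a convex-order condition on each pooling region. He applies it to smooth convex sets and to budgets, and he proves that optima are deterministic when virtual values are negative only on one face of the type space. Our Lemma 3.1 is his reformulation in our notation, and our balance condition is a version of his test. Our contribution is that a convex set passing the test *exists* for every normal prior, together with the consequences for its shape.

Our setting differs from *robust delegation*, where convex sets [1] or separate rules [17] are optimal under a worst-case criterion. Our principal knows the prior and the bias, as in the one-dimensional theory [2, 5, 15].

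It also differs from *cheap talk*, where the principal cannot commit. Communication orthogonal to the bias goes back to Battaglini [3], and Levy and Razin [16] showed that dependence across dimensions obstructs it. The lifting in [6] has a precursor for i.i.d. normal sources in [12].

Our tools come from *elliptic equations*. We use Perron's method and Jensen's lemma [7], and our convex-hull step adapts an argument of Alvarez, Lasry and Lions [4]. Our comparison of means (Lemma B.1) is in the spirit of the single-site GHS inequality [8].

## 3 Model

**State and losses.** The agent observes $\theta\sim\mathcal N(\bar\theta,\Sigma)$ in $\mathbb R^d$, where $\Sigma\succ0$. An action $a\in\mathbb R^d$ costs the principal $|a-\theta|^2$ and the agent $|a-\theta-b|^2$, where the bias $b\ne0$ is known. Losses weighted by a common positive definite matrix reduce to this case by a linear change of variables.

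**Example 3.1.** A lender lets a branch officer set the $d\ge2$ weights of a scoring rule. The ideal weights share a common shock, so $\Sigma=I+\tau\mathbf 1\mathbf 1^\top$ with $\tau>0$. The officer wants weight $i$ shifted by $b_i$. The conflict coordinate is independent of the agreement component only if all $b_i$ are equal or they sum to zero.

**Normalization.** We call $x=\theta-\bar\theta$ the type, and we measure actions from $\bar\theta+b$. The agent's ideal action is then $x$ and the principal's is $x-b$. Let $f$ be the density of $\mathcal N(0,\Sigma)$, and put
$$v=\Sigma^{-1}b .$$

**Mechanism.** A mechanism is a Borel kernel $\Gamma$ that assigns to each report a lottery over actions with finite second moment.

**Definition 3.1.** A mechanism is *incentive compatible* if $\mathbb E_{\Gamma(x)}|a-x|^2\le \mathbb E_{\Gamma(x')}|a-x|^2$ for all $x,x'$. Its loss is $L(\Gamma)=\int \mathbb E_{\Gamma(x)}|a-x+b|^2f(x)\,dx$.

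**Delegation sets.** For a nonempty closed convex set $K$, let $P_K$ be the projection onto $K$ and $d_K$ the distance to $K$. *Delegating to $K$* is the incentive compatible mechanism $x\mapsto P_Kx$.

**Lemma 3.1.** *Let $\Gamma$ be incentive compatible and put $r(x)=(\mathbb E_{\Gamma(x)}|a-x|^2)^{1/2}$. Then $r$ is 1-Lipschitz, $\mathbb E_{\Gamma(x)}a=x-\frac12\nabla (r^2)(x)$ wherever $r^2$ is differentiable, and*
$$L(\Gamma)=|b|^2+J(r),\qquad J(r):=\int r(x)^2\,(1-v\cdot x)\,f(x)\,dx .$$

Informally, the principal gains from serving the types with $v\cdot x<1$ well and the remaining types badly. All proofs are in Appendices B and C.

## 4 Possibility of Balance

### 4.1 Single Dimension

Let $d=1$ and $b>0$. A cap at $c$ pools the ray $[c,\infty)$. Its first-order condition is
$$\int_0^\infty t\,\bigl(1-v(c+t)\bigr)f(c+t)\,dt=0,$$
which is the familiar equation $\mathbb E[x-c\mid x>c]=b$. Weight each pooled type by its prior density times its distance from the cap. The condition says that the barycenter of the ray lies where $1-vx$ changes sign.

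If $d>1$ and $b$ is an eigenvector of $\Sigma$, the prior factorizes in the sense of [6]. The same cap then works on every line parallel to $b$. Otherwise the conditional prior changes from line to line.

### 4.2 Multiple Dimensions

**Setup.** Let $K$ be nonempty, closed and convex, and put $\ell_K=d_K^2/2$. Both $\ell_K$ and $|x|^2/2-\ell_K$ are convex, and $\nabla\ell_K(x)=x-P_Kx$. Let $R_K$ be the set of $x\notin K$ at which $P_K$ is differentiable. By Rademacher's theorem it has full measure in $\mathbb R^d\setminus K$.

A *jet* is a triple $(y,n,M)$ with $y,n\in\mathbb R^d$, $n\neq0$, and $M$ symmetric with $0\preceq M\preceq I$ and $Mn=n$. The jet of $K$ at $x\in R_K$ is
$$y=P_Kx,\qquad n=x-y,\qquad M=D^2\ell_K(x)=I-DP_K(x).$$
All types $y+tn$ with $t\ge0$ choose the action $y$. The matrix $M$ records how nearby rays spread apart. For any jet, define
$$w(t)=\det(I-M+tM)\,f(y+tn),\qquad T(y,n,M)=\frac{\int_0^\infty t\,w(t)\,dt}{\int_0^\infty w(t)\,dt},$$
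$$\Psi(y,n,M)=v\cdot y+(v\cdot n)_+\,T(y,n,M)-1 .$$
Both $T$ and $\Psi$ are continuous on jets. The point $y+Tn$ is the weighted barycenter of the ray.

**Definition 4.1.** The set $K$ is *admissible* if its jets satisfy $\Psi\le0$ for almost every $x\notin K$. It is *balanced* if $K\subset\{v\cdot y<1\}$ and $\Psi=0$ for almost every $x\notin K$.

At a smooth boundary point $y$ with unit normal $\nu$ and principal curvatures $\kappa_j$, balance is the curvature equation
$$\int_0^\infty t\,\bigl(1-v\cdot(y+t\nu)\bigr)\,f(y+t\nu)\prod_{j=1}^{d-1}(1+t\kappa_j)\,dt=0. \tag{1}$$
Definition 4.1 also covers the rays that leave edges and corners, so no smoothness is assumed.

*Problem 1: Given $(\Sigma,b)$, determine whether a balanced set exists.*

The answer rests on two convexity properties of $T$. Fix finitely many weights $\lambda_i>0$ with sum one. We say that matrices $(A_i)$ *dominate* $A$ if
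$$\Bigl(\sum_i\lambda_i\xi_i\Bigr)^{\!\top} A\Bigl(\sum_i\lambda_i\xi_i\Bigr)\le\sum_i\lambda_i\,\xi_i^\top A_i\xi_i\qquad\text{for all vectors }\xi_i .$$

**Lemma 4.1.** *Assume that all triples below are jets.*

*(a) If $y=\sum\lambda_iy_i$ and $(M_i)$ dominate $M$, then $T(y,n,M)\le\sum\lambda_iT(y_i,n,M_i)$. In particular, taking a single index, $T$ and $\Psi$ are nondecreasing in $M$.*

*(b) If $n=\sum\lambda_in_i$ and $(I-M_i)$ dominate $I-M$, then $1/T(y,n,M)\le\sum\lambda_i/T(y,n_i,M_i)$.*

**Theorem 4.2.** *Let $K^*$ be the closure of the union of all compact admissible sets. Then $K^*$ is convex, has nonempty interior, and is balanced. In fact $\Psi=0$ at every point of $R_{K^*}$.*

Informally, part (a) shows that convex hulls of admissible sets are admissible, so $K^*$ is convex and satisfies $\Psi\le0$. If the inequality were strict at a smooth point, we could push the boundary outward. This is not possible at an edge. There, part (b) transfers the inequality $\Psi\ge0$ from nearby smooth points to the whole fan of normals.

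## 5 The Principal's Optimal Delegation Problem

*Problem 2: Given $(\Sigma,b)$, find the incentive compatible mechanism with the least loss.*

### 5.1 The Optimal Mechanism

**Theorem 5.1.** *For every $d\ge1$, $\Sigma\succ0$ and $b\ne0$, delegating to $K^*$ is the unique minimizer of $L$ among all incentive compatible mechanisms. Moreover, $K^*$ is the only balanced set, and $d_{K^*}$ is the unique minimizer of $J$ among all nonnegative 1-Lipschitz functions.*

The last statement says that the principal would gain nothing if all incentive constraints other than the local bound $|\nabla r|\le1$ were dropped.

**Remark 5.2.** Normality cannot be replaced by log-concavity. For the uniform prior on a square and a small common bias, the optimal set is not convex [13].

### 5.2 Conflict and Agreement Subspaces

Define the *conflict subspace* and the *agreement subspace* by
$$W=\operatorname{span}\{b,\Sigma b,\Sigma^2b,\dots\},\qquad Z=W^\perp .$$

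**Theorem 5.3.**

*(a) $K^*=K_W^*+Z$, where $K_W^*$ is the optimal set of the problem restricted to $W$. A vector $z$ satisfies $K^*+\mathbb Rz=K^*$ if and only if $z\in Z$.*

*(b) $K^*$ is a cap against the bias: $K^*-sb\subset K^*$ and $K^*-sv\subset K^*$ for all $s\ge0$.*

*(c) If $b$ is an eigenvector of $\Sigma$, then $K^*$ is a half-space with outer normal $b$.*

*(d) Otherwise, $\partial K^*$ contains no relatively open piece of a hyperplane, so $K^*$ is not a polyhedron. In this case $\sup_{y\in K^*}v\cdot y=1$.*

Part (c) recovers Frankel's theorem. Part (d) shows that the factorized case is the only one in which his half-space is optimal.

**Example 5.1.** In Example 3.1, suppose that the $b_i$ are not all equal and have a nonzero sum. Then $W=\operatorname{span}\{b,\mathbf 1\}$. However many weights there are, the lender checks only the two numbers $\sum_ia_i$ and $\sum_ib_ia_i$. They must lie in a convex planar region whose boundary contains no line segment.

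The *ally principle* says that a more biased agent should receive a smaller set. It holds for caps in one dimension [11], but it fails whenever the normal prior does not factorize.

**Corollary 5.4.** *Suppose that $b$ is not an eigenvector of $\Sigma$. Let $A_s$ be the optimal set for the bias $sb$, $s>0$, in the original coordinates. Then*
$$\sup_{a\in A_s}\,b^\top\Sigma^{-1}(a-\bar\theta)=\frac1s+s\,b^\top\Sigma^{-1}b .$$
*Hence $A_{s'}\not\subset A_s$ whenever $s'>s\ge(b^\top\Sigma^{-1}b)^{-1/2}$.*

**Convex program.** Theorem 5.3(a) reduces the problem to $W$. Its dimension is the number of eigenspaces of $\Sigma$ that are not orthogonal to $b$. By Theorem 5.1, $K_W^*$ is the zero set of the unique $u\ge0$ on $W$ that minimizes $\int_W u\,(1-v\cdot x)f$ subject to
$$u(x)+u(x')-2\sqrt{u(x)u(x')}\le|x-x'|^2\qquad\text{for all }x,x'\in W.$$
The objective is linear in $u$ and the constraints are convex.

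## A Limitations and Future Work

We characterize $K^*$ by an equation and by a convex program, but we give no closed form and no running-time bound for approximating it. We also do not prove that its boundary is smooth. The proof uses the fact that $\nabla\log f$ is affine. It would be useful to identify the other priors, and the state-dependent biases, for which a convex set is optimal.

## B Missing Proofs of Sections 3 and 4

**Proof of Lemma 3.1.** For each $x'$, the function $x\mapsto(\mathbb E_{\Gamma(x')}|a-x|^2)^{1/2}$ is 1-Lipschitz. By incentive compatibility $r$ is the infimum of these functions, so it is 1-Lipschitz.

The quadratic $z\mapsto\mathbb E_{\Gamma(x)}|a-z|^2$ touches $r^2$ from above at $x$, which gives the formula for the mean action. Hence, almost everywhere,
$$\mathbb E_{\Gamma(x)}|a-x+b|^2=r^2-b\cdot\nabla(r^2)+|b|^2 .$$
The function $r^2$ is locally Lipschitz, and it and its gradient grow polynomially. Integration by parts gives $\int b\cdot\nabla(r^2)f=\int r^2(v\cdot x)f$. ∎

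### B.1 Convexity of the Barycenter

**Lemma B.1.** *Fix $k\in\{0,1\}$. Let $\pi_0,\pi_1,\dots,\pi_m$ be smooth positive probability densities on $(0,\infty)$ with finite means. Assume that $t^{2k}\pi_i(t)\to0$ at both ends and that $\beta_i:=(t^{2k}\pi_i)'/\pi_i$ is $\pi_i$-integrable. Suppose that $\beta_0$ is convex, $\sup\beta_0'<0$, and*
$$\beta_0\Bigl(\sum_{i\ge1}\lambda_it_i\Bigr)\le\sum_{i\ge1}\lambda_i\beta_i(t_i)\qquad\text{for all }t_i>0. \tag{2}$$
*Then $\operatorname{mean}(\pi_0)\le\sum_{i\ge1}\lambda_i\operatorname{mean}(\pi_i)$.*

**Proof.** Let $Q_i$ be the quantile function of $\pi_i$, and put $S_i=Q_i^{2k}\pi_i(Q_i)$. Then
$$S_i'=\beta_i(Q_i),\qquad Q_i'=Q_i^{2k}/S_i,\qquad S_i(0+)=S_i(1-)=0 .$$
Put $\bar Q=\sum_{i\ge1}\lambda_iQ_i$, $\bar S=\sum_{i\ge1}\lambda_iS_i$ and $h=\beta_0(\bar Q)-\beta_0(Q_0)$. The function $h$ is integrable, because $\beta_0(\bar Q)$ lies between an affine function of $\bar Q$ and $\bar S'$. By (2),
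$$F(q):=\int_q^1h\le S_0(q)-\bar S(q). \tag{3}$$

We claim that $F\le0$. Since $F(1)=0$ and $F(0)\le0$, a positive maximum would be attained at an interior point $q$. There $F'=0$ gives $Q_0=\bar Q$. Then $F''=\beta_0'(Q_0)(Q_0'-\bar Q')\le0$ gives $Q_0'\ge\bar Q'$. By Cauchy–Schwarz, at $q$,
$$\frac{Q_0^{2k}}{S_0}\ge\sum_{i\ge1}\lambda_i\frac{Q_i^{2k}}{S_i}\ge\frac{(\sum_{i\ge1}\lambda_iQ_i^k)^2}{\bar S}=\frac{Q_0^{2k}}{\bar S}.$$
So $S_0(q)\le\bar S(q)$, and (3) contradicts $F(q)>0$.

Convexity of $\beta_0$ gives $Q_0-\bar Q\le\omega h$, where $\omega=1/|\beta_0'(Q_0)|$ is positive, bounded and nondecreasing. Each set $\{\omega>s\}$ is a terminal interval of $(0,1)$. Therefore
$$\int_0^1(Q_0-\bar Q)\le\int_0^\infty\Bigl(\int_{\{\omega>s\}}h\Bigr)ds\le0 . \qquad ∎$$

For a jet, write $\alpha=n^\top\Sigma^{-1}n$ and $\gamma=n^\top\Sigma^{-1}y$. For any $0\preceq M\preceq I$ with eigenvalues $\mu_j$, put
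$$\sigma(t,M)=\sum_j\frac{\mu_j}{1-\mu_j+t\mu_j}.$$
This function is continuous, and it is nondecreasing in $M$ by Weyl's monotonicity of eigenvalues. Since $Mn=n$, we have $w(0)=0$. Moreover
$$w'(t)/w(t)=\sigma(t,M)-\gamma-\alpha t. \tag{4}$$

Let $\mathbb E$ refer to the density proportional to $w$. Integrating $w'$ by parts against $1$, $t$ and $t-T$ gives
$$\alpha T+\gamma=\mathbb E\sigma,\qquad \alpha\mathbb Et^2+\gamma T=1+\mathbb E[t\sigma],\qquad \alpha\operatorname{Var}t=1+\operatorname{Cov}(t,\sigma).$$
As $0\le t\sigma\le d$ and $\sigma$ is nonincreasing in $t$, we obtain
$$0\le T(\alpha T+\gamma)\le d+1,\qquad \operatorname{Var}t\le1/\alpha. \tag{5}$$
Finally, $T$ depends on $y$ only through $\gamma$. It is real analytic in $\gamma\in\mathbb R$, with $\partial_\gamma T=-\operatorname{Var}t<0$.

**Proof of Lemma 4.1.** Suppose that $(A_i)$ dominate $A$, with all matrices between $0$ and $I$. For $0<\varepsilon<1$, put $A_i^\varepsilon=(1-\varepsilon)A_i+\varepsilon I\succeq A_i$ and $A^\varepsilon=(\sum\lambda_i(A_i^\varepsilon)^{-1})^{-1}$. Testing with $\xi_i=(A_i^\varepsilon)^{-1}A^\varepsilon\xi$ shows that
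$$A\preceq A^\varepsilon\preceq I. \tag{6}$$

*(a)* Apply Lemma B.1 with $k=0$ to the normalized weights of $(y,n,M)$ and $(y_i,n,M_i)$. Each weight is a polynomial times a Gaussian and vanishes at $0$, so the boundary and integrability assumptions hold. By (4), $\beta_0$ is convex and $\beta_0'\le-\alpha$.

For invertible $M$,
$$\sigma(t,M)=\operatorname{tr}(M^{-1}-I+tI)^{-1},$$
which is jointly convex in $(t,M^{-1})$. With $t=\sum\lambda_it_i$, (6) gives
$$\sigma(t,M)\le\sigma(t,M^\varepsilon)\le\sum\lambda_i\sigma(t_i,M_i^\varepsilon).$$
Let $\varepsilon\to0$. The other terms of (4) are linear in $(y,t)$, so (2) holds.

*(b)* Apply Lemma B.1 with $k=1$ to the densities $\pi(u)\propto u^{-3}w(1/u)$ of $(y,n,M)$ and $(y,n_i,M_i)$. The mean of such a density is $1/T$. The function $u^2\pi(u)$ is proportional to $tw(t)$ at $t=1/u$. It therefore vanishes at both ends and has bounded variation, which gives the integrability assumption. By (4),
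$$\beta(u)=-u+n^\top\Sigma^{-1}y+\frac{n^\top\Sigma^{-1}n}{u}-\sigma(1/u,M).$$
The function $\sigma(1/u,M)=\sum_j\mu_ju/((1-\mu_j)u+\mu_j)$ is concave and nondecreasing in $u$. Hence $\beta_0$ is convex and $\beta_0'\le-1$.

The first three terms of $\beta$ are jointly convex in $(u,n)$. For invertible $N$,
$$\sigma(1/u,I-N)=d\,u-u^2\operatorname{tr}(N^{-1}-I+uI)^{-1}.$$
This is jointly concave in $(u,N^{-1})$, because $(\xi,X)\mapsto\xi^\top X^{-1}\xi$ is convex for $X\succ0$. Apply (6) to $N=I-M$ and $N_i=I-M_i$. With $u=\sum\lambda_iu_i$,
$$\sigma(1/u,M)\ge\sigma(1/u,I-N^\varepsilon)\ge\sum\lambda_i\sigma(1/u_i,I-N_i^\varepsilon).$$
Letting $\varepsilon\to0$ gives (2). ∎

### B.2 Tools from Convex Analysis

If $\ell_{K_j}\to\ell_K$ pointwise, then both $\ell_{K_j}\to\ell_K$ and $P_{K_j}\to P_K$ locally uniformly [19, Theorems 10.8 and 25.7]. We use this without further comment.

**Jets of smooth sets.** For $p\ne0$ and $H\succeq0$, let $N(p,H)$ be the inverse of the compression of $I+H$ to $p^\perp$, extended by zero on $p$. Equivalently,
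$$\xi^\top N(p,H)\xi=\max_{\eta\perp p}\bigl\{2\,\xi\cdot\eta-\eta^\top(I+H)\eta\bigr\}. \tag{7}$$
The maximizer is $\eta=N(p,H)\xi$, and the maximum equals $\eta^\top(I+H)\eta$.

Let $K$ be a sublevel set of a smooth convex function $g$. Let $y\in\partial K$ with $\nabla g(y)\ne0$, and let $x=y+s\nabla g(y)$ with $s>0$. Differentiating this relation in $(y,s)$ and using the inverse function theorem gives
$$DP_K(x)=N\bigl(s\nabla g(y),\,sD^2g(y)\bigr).$$

Write $\Psi[y,p,H]=\Psi(y,p,I-N(p,H))$. The weight of this jet is proportional to $t\prod_j(1+th_j)f(y+tp)$, where the $h_j$ are the eigenvalues of the compression of $H$ to $p^\perp$. Replacing $(p,H)$ by $(sp,sH)$ divides $T$ by $s$. Hence
$$\Psi[y,sp,sH]=\Psi[y,p,H]\qquad(s>0). \tag{8}$$

**Lemma B.2.** *Let $\varphi_j\to\varphi$ locally uniformly, where the gradients $\nabla\varphi_j$ have a common Lipschitz constant. Suppose that $\varphi-\psi$ has a local minimum at $x$, and that $\psi$ has a second-order expansion at $x$ with Hessian $X$. Let the sets $E_j$ have full measure in a fixed neighborhood of $x$. Then, along a subsequence, there are points $x_j\in E_j$ with $x_j\to x$ at which $\nabla\varphi_j$ is differentiable and $D^2\varphi_j(x_j)\to X'\succeq X$.*

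**Proof.** Jensen's lemma [7, Lemma A.3] states the following. If a semiconcave function has a strict local minimum, then every neighborhood of the minimizer contains a set of positive measure at each point of which some linear perturbation of the function has a local minimum.

Fix $\delta>0$. Let $q(z)$ be the second-order Taylor polynomial of $\psi$ at $x$, minus $\delta|z-x|^2$. Then $\varphi-q$ has a strict local minimum at $x$. So for large $j$, the function $\varphi_j-q$ has a local minimizer $z_j$, with $z_j\to x$.

Apply Jensen's lemma to $\varphi_j-q+\delta|z-z_j|^2$. We find a point of $E_j$ within $\delta$ of $z_j$ at which $\nabla\varphi_j$ is differentiable and $D^2\varphi_j\succeq X-4\delta I$. Let $\delta\to0$ along a diagonal subsequence, and use the boundedness of the Hessians. ∎

**Lemma B.3.** *Let $B_1,B_2$ be nonempty compact convex sets and let $K=\operatorname{conv}(B_1\cup B_2)$. Suppose that whenever $z\notin K$ and $P_Kz\in B_i$, the jets of $B_i$ satisfy $\Psi\le0$ almost everywhere near $z$. Then $K$ is admissible. In particular, this holds if $B_1$ and $B_2$ are admissible.*

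**Proof.** Let $x\in R_K$ have jet $(y,n,M)$. Write $y=\sum\lambda_iy_i$ with $y_i\in B_i$, omitting any zero weight. The vector $n$ is an outer normal of $K$ at each $y_i$, so $P_K(y_i+n)=P_{B_i}(y_i+n)=y_i$. Since $\ell_{B_i}\ge\ell_K$ and $\ell_K$ is convex,
$$\sum\lambda_i\ell_{B_i}(z_i)\ge\ell_K\Bigl(\sum\lambda_iz_i\Bigr),$$
with equality at $z_i=y_i+n$.

Apply Lemma B.2 in the variables $(z_i)$, with every $\varphi_j$ equal to the left side and $\psi$ equal to the right side. Take $E_j$ to be the set on which each $z_i$ lies in $R_{B_i}$ and has $\Psi\le0$. The Hessians of the left side are block diagonal. In the limit we obtain jets $(y_i,n,M_i)$ with $\Psi\le0$ such that $(M_i)$ dominate $M$. Lemma 4.1(a) gives
$$\Psi(y,n,M)\le\sum\lambda_i\Psi(y_i,n,M_i)\le0 . \qquad ∎$$

### B.3 Proof of Theorem 4.2

**Step 1: an admissible ellipsoid.** Consider the points $y=-(d+2)b+h$ with $h^\top\Sigma^{-1}h\le4$. For any jet based at such a point, put $z=y+Tn$. By (5), $(z-y)^\top\Sigma^{-1}z\le d+1$. Hence
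$$(d+2)\,v\cdot z\le d+1+h^\top\Sigma^{-1}z-z^\top\Sigma^{-1}z\le d+2 .$$
Also $v\cdot y\le-(d+2)\,v\cdot b+2\sqrt{v\cdot b}\le1$. Thus $\Psi=\max(v\cdot y,\,v\cdot z)-1\le0$, and this ellipsoid is admissible.

**Step 2: $\Psi\le0$ on $R_{K^*}$.** By Lemma B.3, the compact admissible sets are closed under taking convex hulls of pairs. So $K^*$ is convex, and there is an increasing sequence $K_j$ of compact admissible sets whose union is dense in $K^*$. By Step 1, $K^*$ has nonempty interior.

Let $x\in R_{K^*}$ have jet $(y,n,M)$. Apply Lemma B.2 with $\varphi_j=\ell_{K_j}$ and $\psi=\ell_{K^*}$. We obtain jets of $K_j$ with $\Psi\le0$ that converge to a jet $(y,n,M')$ with $M'\succeq M$. By monotonicity, $\Psi(y,n,M)\le0$.

**Step 3: $v\cdot y<1$ on $K^*$.** Suppose that $y$ maximizes $v\cdot y$ over an admissible set $K$. Then $P_K(y+v)=y$. Taking a limit of jets at points near $y+v$ gives a jet with $\Psi(y,v,M)\le0$. Hence $v\cdot y\le1-|v|^2T<1$.

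Applied to each $K_j$, this gives $v\cdot y\le1$ on $K^*$. Applied to $K^*$, which is admissible by Step 2, it rules out equality.

**Step 4: $\Psi\ge0$ at twice differentiable boundary points.** Fix $o\in\operatorname{int}K^*$, and let
$$g(z)=\inf\{s>0:\ o+(z-o)/s\in K^*\}.$$
This function is convex, Lipschitz and positively homogeneous about $o$. We have $K^*=\{g\le1\}$ and $\operatorname{int}K^*=\{g<1\}$.

Suppose that $g$ has a second-order expansion at $y\in\partial K^*$, with gradient $p$ and Hessian $H\succeq0$. Homogeneity gives
$$p\cdot(y-o)=1,\qquad H(y-o)=0. \tag{9}$$
We claim that $\Psi[y,p,H]\ge0$.

If not, choose $\delta>0$ with $\Psi[y,p,H+2\delta I]<0$, and put
$$q(z)=p\cdot(z-y)+\tfrac12(z-y)^\top(H+2\delta I)(z-y).$$
Choose $\rho>0$ such that, for $|z-y|\le\rho$,
$$\nabla q(z)\ne0,\qquad\Psi[z,\nabla q(z),D^2q]<0,\qquad g(z)-1\le q(z)-\tfrac\delta2|z-y|^2 .$$
Let $B$ be the intersection of the ellipsoid $\{q\le\delta\rho^2/16\}$ with the ball $\{|z-y|\le\rho\}$.

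The compact set $B'=B\cap\{|z-y|\ge\rho/2\}$ lies in $\{g<1\}$. Every interior point of $K^*$ is interior to a simplex with vertices in $\bigcup_jK_j$. So $B'\subset\operatorname{int}K_j$ for some $j$. Let $K=\operatorname{conv}(K_j\cup B)$.

Suppose that $z\notin K$ and $P_Kz\in B$. Then $P_Bz=P_Kz$ lies in $\partial K$, and hence within $\rho/2$ of $y$. Near $z$, the map $P_B$ therefore coincides with the projection onto the ellipsoid. By (8), its jets there have $\Psi<0$. Lemma B.3 shows that $K$ is admissible, so $B\subset K^*$. This is impossible, because $y$ lies in both $\operatorname{int}B$ and $\partial K^*$.

**Step 5: approximating an arbitrary jet.** Let $x\in R_{K^*}$ have jet $(y,n,M)$, and put $N=I-M=DP_{K^*}(x)$. Let $g_\varepsilon$ be the convolution of $g$ with a smooth symmetric probability density supported in the ball of radius $\varepsilon$. Then $g\le g_\varepsilon\le g+O(\varepsilon)$. For small $\varepsilon$ the convex sets $K^\varepsilon=\{g_\varepsilon\le1\}$ have smooth boundaries, and $\ell_{K^\varepsilon}\to\ell_{K^*}$.

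Apply Lemma B.2 to $-\ell_{K^\varepsilon}$, with $\psi=-\ell_{K^*}$. Along a sequence $\varepsilon\to0$ we obtain $y^\varepsilon\in\partial K^\varepsilon$ and $s^\varepsilon>0$ such that $y^\varepsilon\to y$, $s^\varepsilon\nabla g_\varepsilon(y^\varepsilon)\to n$, and
$$N^\varepsilon:=N\bigl(s^\varepsilon\nabla g_\varepsilon(y^\varepsilon),\,s^\varepsilon D^2g_\varepsilon(y^\varepsilon)\bigr)\to N'\succeq N .$$

By Alexandrov's theorem [9, §6.4], $g$ has a second-order expansion almost everywhere. Its Hessian there is the density of the absolutely continuous part of the positive semidefinite measure $D^2g$. Thus $\nabla g_\varepsilon(y^\varepsilon)$ is an average of gradients at such points, and $D^2g_\varepsilon(y^\varepsilon)$ is at least the same average of their Hessians.

An average lies in the convex hull of the values averaged. By Carathéodory's theorem, there are a fixed number of such points $z_i^\varepsilon\to y$, with gradients $p_i^\varepsilon$ and Hessians $H_i^\varepsilon$, and convex weights $\lambda_i^\varepsilon$, for which
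$$\nabla g_\varepsilon(y^\varepsilon)=\sum_i\lambda_i^\varepsilon p_i^\varepsilon,\qquad D^2g_\varepsilon(y^\varepsilon)\succeq\sum_i\lambda_i^\varepsilon H_i^\varepsilon. \tag{10}$$
Put $c_i^\varepsilon=g(z_i^\varepsilon)$, which tends to $1$, and $y_i^\varepsilon=o+(z_i^\varepsilon-o)/c_i^\varepsilon\in\partial K^*$. By homogeneity, $g$ has a second-order expansion at $y_i^\varepsilon$ with gradient $p_i^\varepsilon$ and Hessian $c_i^\varepsilon H_i^\varepsilon$.

Pass to a subsequence along which $\lambda_i^\varepsilon\to\lambda_i$, $p_i^\varepsilon\to p_i$, and
$$N_i^\varepsilon:=N(s^\varepsilon p_i^\varepsilon,\,s^\varepsilon c_i^\varepsilon H_i^\varepsilon)\to N_i .$$
Each $p_i$ is an outer normal of $K^*$ at $y$, and $p_i\cdot(y-o)=1$ by (9). Hence $s^\varepsilon\to s:=n\cdot(y-o)>0$. With $n_i=sp_i$, we have $n=\sum\lambda_in_i$. Step 4, (8) and continuity give
$$\Psi(y,n_i,I-N_i)\ge0. \tag{11}$$

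**Step 6: $(N_i)$ dominate $N$.** Fix vectors $\xi_i$, and put $\xi=\sum\lambda_i\xi_i$ and $\eta=N\xi$. Since $P_{K^*}(x+tp_i)=y$ for $t\ge0$, we have $Np_i=0$. Hence $\eta\cdot p_i=0$.

As $N'\succeq N\succeq0$, there is a vector $\zeta$ with $N'\zeta=\eta$. Cauchy–Schwarz gives
$$\zeta^\top N'\zeta=\zeta^\top N\xi\le(\zeta^\top N'\zeta)^{1/2}(\xi^\top N\xi)^{1/2},$$
so $\zeta^\top N'\zeta\le\xi^\top N\xi$. Put $\eta^\varepsilon=N^\varepsilon\zeta$, which tends to $\eta$. By (10) and the sentence following (7),
$$|\eta^\varepsilon|^2+s^\varepsilon\sum_i\lambda_i^\varepsilon\,(\eta^\varepsilon)^\top H_i^\varepsilon\eta^\varepsilon\le\zeta^\top N^\varepsilon\zeta\le\xi^\top N\xi+o(1). \tag{12}$$

Define $\eta_i^\varepsilon=\eta^\varepsilon-(p_i^\varepsilon\cdot\eta^\varepsilon)(y_i^\varepsilon-o)$. By (9), $\eta_i^\varepsilon\perp p_i^\varepsilon$ and $H_i^\varepsilon\eta_i^\varepsilon=H_i^\varepsilon\eta^\varepsilon$. Since $\eta\cdot p_i=0$, we also have $\eta_i^\varepsilon\to\eta$. Testing (7) with $\eta_i^\varepsilon$ gives
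$$\xi_i^\top N_i^\varepsilon\xi_i\ge2\,\xi_i\cdot\eta_i^\varepsilon-|\eta_i^\varepsilon|^2-s^\varepsilon c_i^\varepsilon\,(\eta^\varepsilon)^\top H_i^\varepsilon\eta^\varepsilon .$$
Multiply by $\lambda_i^\varepsilon$ and sum over $i$. All terms on the left of (12) are nonnegative, and $c_i^\varepsilon\to1$. In the limit,
$$\sum\lambda_i\,\xi_i^\top N_i\xi_i\ge2\,\xi\cdot\eta-\xi^\top N\xi=\xi^\top N\xi .$$

**Step 7: conclusion.** Discard the indices with $\lambda_i=0$. By Step 3, $c:=1-v\cdot y$ is positive. So (11) says that $v\cdot n_i\ge c/T(y,n_i,I-N_i)$. Averaging and applying Lemma 4.1(b) gives $v\cdot n\ge c/T(y,n,M)$, that is, $\Psi(y,n,M)\ge0$. Together with Steps 2 and 3, this proves the theorem. ∎

## C Missing Proofs of Section 5

**Proof of Theorem 5.1.** Let $K$ be any balanced set, and let $r\ge0$ be 1-Lipschitz. We show that $J(r)\ge J(d_K)$, with equality only if $r=d_K$.

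*Decomposition into rays.* For $t>0$, put $\Phi_t(x)=P_Kx+t(x-P_Kx)$. This map is a Lipschitz bijection of $\mathbb R^d\setminus K$ with inverse $\Phi_{1/t}$. Its Jacobian is $\det(I-M+tM)$, and $d_K\circ\Phi_t=t\,d_K$.

For every $z\notin K$ we have $\int_0^\infty\mathbf 1\{1\le d_K(z)/t\le e\}\,dt/t=1$. Insert this identity and substitute $z=\Phi_t(x)$. For every integrable $\phi$, we get
$$\int_{\mathbb R^d\setminus K}\phi=\int_{\{1\le d_K\le e\}}\int_0^\infty\phi(y+tn)\det(I-M+tM)\,\frac{dt}t\,dx, \tag{13}$$
where $(y,n,M)$ is the jet of $K$ at $x$.

*The one-dimensional problem.* On the ray of a jet, define
$$G(t)=\frac{t^2|n|^2-r(y+tn)^2}{t}.$$
The function $h(t)=t|n|-r(y+tn)$ is nondecreasing and at most $t|n|$, and $G=2|n|h-h^2/t$. For $t<t'$,
$$G(t)\le2|n|h(t)-h(t)^2/t'\le G(t'),$$
because $h\mapsto2|n|h-h^2/t'$ is increasing for $h\le t'|n|$. So $G$ is nondecreasing.

Balance gives $v\cdot n>0$ and $1-v\cdot(y+tn)=(v\cdot n)(T-t)$ for almost every $x$. Take $\phi=(r^2-d_K^2)(1-v\cdot x)f$ in (13). Since $\int(t-T)w=0$, the inner integral equals
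$$(v\cdot n)\int_0^\infty\bigl(G(t)-G(T)\bigr)(t-T)\,w(t)\,dt\ \ge\ 0 .$$
On $K$ we have $\phi=r^2(1-v\cdot x)f\ge0$. Hence $J(r)\ge J(d_K)$.

*Equality.* Suppose that $J(r)=J(d_K)$. Then $r=0$ almost everywhere on $K$, and $G$ equals a constant $G_0$ on the ray of almost every $x$ in (13). On such a ray, $r(y+tn)^2=t^2|n|^2-G_0t$, so $r(y)=0$. The bounds $0\le r(y+tn)\le t|n|$ then force $G_0=0$. By (13) with $\phi=|r-d_K|f$, we get $r=d_K$ almost everywhere, and hence everywhere.

The set $K^*$ is balanced by Theorem 4.2. So $d_{K^*}$ is the unique minimizer of $J$, and no other set is balanced. By Lemma 3.1, delegating to $K^*$ is optimal and every optimal mechanism has $r=d_{K^*}$. Since $d_{K^*}^2$ is differentiable everywhere, the mean action of such a mechanism is $P_{K^*}x$ for every $x$. Its total variance is $r(x)^2-|x-P_{K^*}x|^2=0$. ∎

**Proof of Theorem 5.3.** We first record a rigidity property.

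$(\ast)$ *If $v\cdot n>0$ and $\Psi(y+sz,n,M)=0$ for all $s$ in an open interval, then $n^\top\Sigma^{-1}z=0$ and $v\cdot z=0$.*

Indeed, by analyticity the identity holds for all real $s$. So $s\mapsto T(y+sz,n,M)$ is affine and positive, and hence constant. The identity then gives $v\cdot z=0$, and $\partial_\gamma T<0$ gives $n^\top\Sigma^{-1}z=0$.

*(a)* The subspaces $W$ and $Z$ are invariant under $\Sigma$. So $v\in W$, and $f$ factorizes over $W\oplus Z$. The jets of $K_W^*+Z$ have the form $(y+z,n,M\oplus0)$, where $z\in Z$ and $(y,n,M)$ is a jet of $K_W^*$. The two jets have the same value of $\Psi$. Thus $K_W^*+Z$ is balanced, and it equals $K^*$.

Let $\Lambda=\{z:K^*+\mathbb Rz=K^*\}$. We have just shown that $Z\subset\Lambda$. If $z\in\Lambda$, translating a jet of $K^*$ by $sz$ gives another jet of $K^*$. By $(\ast)$, $v\cdot z=0$ and $\Sigma^{-1}z$ is orthogonal to the normal of every jet. By density it is orthogonal to every outer normal of $K^*$, so $\Sigma^{-1}z\in\Lambda$. Thus $\Lambda^\perp$ is $\Sigma$-invariant and contains $v$. It therefore contains $W$, and $\Lambda=Z$.

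*(b)* Balance and density give $v\cdot n\ge0$ for every outer normal $n$. So $K^*-sv\subset K^*$. Next, by (5) and Cauchy–Schwarz,
$$\frac{d}{ds}\Psi(y+sb,n,M)=v\cdot b-(v\cdot n)_+^2\operatorname{Var}t\ \ge\ b^\top\Sigma^{-1}b-\frac{(b^\top\Sigma^{-1}n)^2}{n^\top\Sigma^{-1}n}\ \ge\ 0 .$$
So for $s\ge0$, translation by $-sb$ preserves admissibility, and $K^*-sb\subset K^*$.

*(c)* Here $W=\mathbb Rb$. By (b), the proper closed interval $K_W^*$ is a half-line that is unbounded in the direction $-b$. Now apply (a).

*(d)* Suppose that $\partial K^*$ contains a relatively open piece of a hyperplane with outer normal $n$. The jets based on this piece with normal $n$ all have $M=nn^\top/|n|^2$. By $(\ast)$, both $\Sigma^{-1}n$ and $v$ are orthogonal to $n^\perp$. So $n$ is an eigenvector of $\Sigma$ and $b=\Sigma v$ is parallel to it, a contradiction.

Now suppose that $v\cdot y\le1-c$ on $K^*$ for some $c>0$. Let $C$ be the recession cone of $K^*$ and $C^\circ$ its polar. Then $v\in C^\circ$, and $v\cdot n\ge0$ on $C^\circ$ by (b). Let $n$ minimize
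$$\chi(n)=\frac{v\cdot n}{(n^\top\Sigma^{-1}n)^{1/2}}$$
over $C^\circ\setminus\{0\}$. Put
$$\alpha=n^\top\Sigma^{-1}n,\qquad z=\frac{v\cdot n}{\alpha}\,\Sigma^{-1}n-v .$$
The vector $z$ is a positive multiple of $-\nabla\chi(n)$. Minimality gives $z\cdot n'\le0$ for all $n'\in C^\circ$, so $z\in C$. Also $z\cdot n=0$. Hence $P_C(z+n)=z$.

The sets $(K^*-o)/k$ decrease to $C$. So for large $k$ we can choose $x_k\in R_{K^*}$ with $x_k/k\to z+n$, and their jets satisfy $y_k/k\to z$ and $n_k/k\to n$. Balance reads
$$v\cdot y_k+(v\cdot n_k)T_k=1. \tag{14}$$
It gives $1/T_k\le(v\cdot n_k)/c=O(k)$. By (5), $\alpha_kT_k+\gamma_k=O(k)$. Dividing by $k^2$ shows that $T_k\to-n^\top\Sigma^{-1}z/\alpha$. Dividing (14) by $k$ then yields
$$0=v\cdot z-\frac{v\cdot n}{\alpha}\,n^\top\Sigma^{-1}z=-|z|^2 .$$
So $z=0$, and $n$ is a positive multiple of $b$.

By Cauchy–Schwarz, the positive multiples of $b$ are the only global maximizers of $\chi$. Since $n$ minimizes $\chi$ on $C^\circ\setminus\{0\}$, it follows that $C^\circ=\mathbb R_+b$. Then $\Lambda=b^\perp$, and (a) gives $W=\mathbb Rb$. This contradicts the assumption that $b$ is not an eigenvector. ∎

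**Proof of Corollary 5.4.** For the bias $sb$, the vector $v$ is replaced by $sv$, and $A_s=\bar\theta+sb+K^*(sb)$. Theorem 5.3(d) gives $\sup_{y\in K^*(sb)}v\cdot y=1/s$, which proves the formula. Its right side is strictly increasing for $s\ge(b^\top\Sigma^{-1}b)^{-1/2}$. ∎
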